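# Limits of Data Reduction for Robust Threshold Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far an instance of $(\alpha,\beta)$-THRESHOLD SELECTION, the discretization problem of Cotta, Sloper and Moscato, can be shrunk. For $m$ samples and $\alpha\ge1$, let $N=\alpha(m-1)+\beta$. We show that $N$ genes, chosen in polynomial time without looking at the class labels, preserve the answer. Hence $O(Nm\log m)$ bits suffice. We then prove three lower bounds, all for two classes and data without ties. For odd $m$, fewer than $N$ genes do not always suffice. If $N\le 2^{m/200}$, every randomized algorithm that reads the genes once needs $\Omega(Nm\log m)$ bits of memory. For polynomially bounded $\alpha$ and $\beta$, no polynomial-time algorithm compresses the problem to $O((Nm)^{1-\varepsilon})$ bits unless $NP\subseteq coNP/poly$. We also prove that the problem is $W[1]$-hard when parameterized by the number of genes.

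## 1 Introduction

A microarray study usually measures thousands of genes on a handful of samples. Before a combinatorial method can look for a discriminating set of genes, each measurement has to be classified as high or low. A poor choice of thresholds may destroy the differences between the classes. Cotta, Sloper and Moscato [1] therefore turned this choice into a problem of its own:

**$(\alpha,\beta)$-THRESHOLD SELECTION**

- **Input:** A real matrix $M$ with $m$ rows (samples) and $n$ columns (genes), a class label for each sample, and integers $\alpha,\beta\ge0$.
- **Question:** Can one threshold be chosen for each gene so that, after entries above the threshold are replaced by 1 and the others by 0,
  1. any two samples of different classes disagree in at least $\alpha$ genes, and
  2. any two samples of the same class agree in at least $\beta$ genes?

They proved that the problem is $NP$-complete, searched for thresholds with an evolutionary algorithm, and asked whether some subclasses are fixed-parameter tractable ($FPT$). They also gave reduction rules, but these apply only after the thresholds have been fixed. This raises the question of how much data can be discarded *before* the search starts.

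We know of no earlier kernel, or lower bound on kernel size, for this problem. The closest line of work concerns OPTIMAL DISCRETIZATION, which has two features and many thresholds per feature. That problem is $FPT$ in the number of thresholds [2], and has recently received improved exponential algorithms [3]. Here there are many features and only one threshold for each.

The answer is governed by the number
$$N=\alpha(m-1)+\beta .$$
Section 2 shows that $N$ genes always suffice, and that this is exact for odd $m$. Section 3 constructs instances in which a constant fraction of these genes carry essential information. In Sect. 4 we deduce that no other encoding does substantially better. One of these bounds is unconditional and concerns a single pass over the genes. The other covers all polynomial-time preprocessing and assumes $NP\not\subseteq coNP/poly$. Section 5 answers the question of [1] for every combination of the parameters $m,n,\alpha,\beta$, assuming $FPT\ne W[1]$.

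We assume $m\ge2$ and $\alpha\ge1$ throughout, since the other cases are trivial. The binary column produced by a threshold is a *cut* of the gene. It *separates* two samples if they receive different values. A gene is *active* if its chosen cut is not constant; any gene can be made inactive. For a vector $\theta$ of thresholds, $d_\theta(i,j)$ is the number of genes separating samples $i$ and $j$. An instance is *tie-free* if no gene takes the same value twice. Logarithms are binary.

## 2 Reduction to a Linear Number of Genes

There may be quadratically many pairs of samples to separate, so it is not evident that a linear number of genes is enough. For binary matrices and $\alpha=1$, this is Bondy's theorem [4]. Thresholds add a difficulty, because a gene may need different thresholds for different pairs.

In fact, the problem contains satisfiability. Take $(\alpha,\beta)=(1,0)$, put the zero vector in one class, and put the clauses, written as vectors in $\{-1,0,1\}^n$, in the other. In this special case, the matching argument behind Tarsi's lemma [5] leaves no more variables than clauses. We extend that idea by replacing matchings with matroids.

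Let $E$ be the set of genes. We regard cuts as elements of
$$\mathcal W=\mathbb F_2^m/\langle(1,\dots,1)\rangle ,$$
a space of dimension $m-1$. The linear map $\varphi_{ij}(c)=c_i+c_j$ is well defined on $\mathcal W$. It is nonzero on a cut exactly when that cut separates $i$ and $j$.

For $S\subseteq E$, let $V(S)$ be the span of all cuts of all genes in $S$. A set of genes is *free* if one cut can be chosen from each so that the chosen cuts are linearly independent. It is *$\alpha$-free* if it is a union of $\alpha$ free sets. We need two classical results, which can be found in [6, Chaps. 41–42].

- *Rado's theorem.* The free sets form a matroid, with rank function $r(X)=\min_{S\subseteq X}\,(|X\setminus S|+\dim V(S))$.
- *The matroid union theorem.* The $\alpha$-free sets form a matroid of rank $\min_{X\subseteq E}\,(|E\setminus X|+\alpha\, r(X))$.

Independence in these matroids can be tested in polynomial time, by matroid intersection and matroid partition. Substitute the first formula into the second. Since $\alpha\ge1$, the minimum is attained with $X=S$. Every maximal $\alpha$-free set $B$ therefore satisfies
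$$|B|=\min_{S\subseteq E}\big(|E\setminus S|+\alpha\dim V(S)\big). \tag{1}$$

**Lemma 1.** *Let $B$ be a maximal $\alpha$-free set. Then $|B|\le\alpha(m-1)$. Moreover, for every threshold vector $\theta$ there is a vector $\theta'$, all of whose active genes lie in $B$, such that*
$$d_{\theta'}(i,j)\ge\min\{\alpha,d_\theta(i,j)\}\quad\text{for all } i,j .$$

*Proof.* Taking $S=E$ in (1) gives the size bound. Now let $S$ attain the minimum in (1). Partition $B$ into free sets $B^1,\dots,B^\alpha$, and fix linearly independent cuts for each of them. We have
$$|B|=|B\setminus S|+\sum_{h=1}^{\alpha}|B^h\cap S|\le|E\setminus S|+\alpha\dim V(S)=|B| .$$
Equality must hold term by term. Thus $E\setminus S\subseteq B$, and for every $h$ the cuts fixed for $B^h\cap S$ form a basis of $V(S)$.

Let $\theta'$ agree with $\theta$ outside $S$, use the fixed cuts on $B\cap S$, and be inactive on $S\setminus B$. Consider two samples $i,j$. If $\varphi_{ij}$ vanishes on $V(S)$, no gene of $S$ can separate them, and $d_{\theta'}(i,j)=d_\theta(i,j)$. Otherwise, each of the $\alpha$ bases contains a cut separating them, and $d_{\theta'}(i,j)\ge\alpha$. $\square$

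**Theorem 1.** *From $M$ alone, one can compute in polynomial time a ranking of the genes with the following property. For all class labels, all $\alpha\ge1$ and all $\beta\ge0$, deleting every gene after the first $N$ leaves the answer unchanged. In particular, the problem has a kernel of $O(Nm\log m)$ bits.*

*Proof.* An $\alpha$-free set is also $(\alpha+1)$-free. We can therefore greedily build a chain $B_1\subseteq\dots\subseteq B_n$ in which each $B_\alpha$ is a maximal $\alpha$-free set. Rank the genes in the order in which they enter the chain, and put any remaining genes last.

There is nothing to prove if $n\le N$. Let $n>N$, so that also $\alpha<n$. A solution for the first $N$ genes extends to $M$ by making the other genes inactive.

Conversely, apply Lemma 1 to a solution for $M$ and the set $B_\alpha$. The resulting thresholds satisfy condition 1, and their active genes are among the first $\alpha(m-1)$. The next $\beta$ genes are inactive, which gives condition 2.

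Finally, replace each entry by its rank within its column, and renumber the classes. Each entry and each label then takes $O(\log m)$ bits. $\square$

The number $N$ has a simple meaning for tie-free data.

**Proposition 1.** *Every tie-free instance with $n\ge N$ is a yes-instance. For every odd $m\ge3$ and all $\alpha\ge1$, $\beta\ge0$, there is a tie-free yes-instance with two classes in which every set of fewer than $N$ genes is a no-instance.*

*Proof.* Consecutive cuts of a tie-free gene differ by a unit vector, so its cuts span $\mathcal W$. If $n\ge N$, then (1) gives $|B|=\alpha(m-1)$. Hence $B$ provides $\alpha$ bases of $\mathcal W$, which separate every pair $\alpha$ times. The other genes, at least $\beta$ in number, are made inactive.

For the second statement, take $N$ copies of the column $(1,2,\dots,m)$ and let the two classes alternate. Each of the $m-1$ pairs of consecutive samples needs $\alpha$ genes of its own. All these genes separate samples $1$ and $m$. These two samples belong to the same class, so $\beta$ further genes are required. $\square$

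For example, the lymphoma data used in [1] have 8 samples and 2984 genes. For $\alpha=\beta=100$, the first 800 genes in the ranking determine the answer for every possible labeling.

## 3 The Interval Cover Problem

Proposition 1 limits only those rules that delete genes. A cleverer rule might rewrite the data in a much shorter form. To exclude this, we will embed the following auxiliary problem.

**INTERVAL COVER**

- **Input:** Positive integers $k$ and $Q$, a set of $R\ge1$ elements, a set of $C$ tracks, and a possibly empty interval $I_{i,l}\subseteq\{0,\dots,Q-1\}$ for each element $i$ and track $l$.
- **Question:** Can we choose at most $k$ tracks, and one position $p_l$ on each chosen track $l$, so that every element $i$ has $p_l\in I_{i,l}$ for some chosen $l$?

For $Q=1$ this is SET COVER, the tracks being the sets.

Each track will become a gene, and the task is to let only $k$ of these genes be used. The example in Proposition 1 suggests how. An alternating sequence of samples absorbs $\alpha$ genes per gap, and two extreme samples of the same class force $\beta$ further genes to be inactive. This use of $\beta$ as a budget comes from the $NP$-hardness proof in [1].

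**Lemma 2.** *Let $\alpha\ge1$, $\beta\ge0$, $m\ge12(k+1)R$ and $C\le N/2$. In time polynomial in $m$, $N$ and $Q$, an instance of INTERVAL COVER can be transformed into an equivalent tie-free instance of $(\alpha,\beta)$-THRESHOLD SELECTION. It has two classes, exactly $m$ samples, and $n$ genes, where*
$$N-\alpha\big(2(k+1)R+3\big)\le n<N .$$
*Once $m,\alpha,\beta,k,Q,R,C$ are fixed, each track determines one gene, and the labels and all other genes are fixed.*

*Proof.* Let $P=(k+1)R$, let $G$ be the even number among $m-2P-3$ and $m-2P-4$, and put
$$n=\alpha G+\beta+k .$$
Then $N-n=\alpha(m-1-G)-k$, which gives the stated range for $n$. Since $P\ge2$ and $m\ge12P$, we also have
$$G-P-2\ge m-3P-6\ge m/2 . \tag{2}$$

The samples are the following.

- There are two *sentinels* $u$ and $v$, of class 0.
- There is a *ruler* $W=(w_0,\dots,w_G)$, where $w_h$ has class $h\bmod 2$.
- There are $P$ *test pairs* $(a_j,b_j)$, with $a_j$ of class 0 and $b_j$ of class 1. Each element owns $k+1$ of these pairs, and they inherit its intervals.

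This gives $m$ or $m-1$ samples. In the latter case, add a sample of class 0 directly above $u$ in every gene. The solution constructed below never separates it from $u$.

We describe a gene by listing the samples in increasing order of value.

- For each $j=0,\dots,P$ there are $\alpha$ *splitters of type $j$*, with order
$$u,\ a_1,b_1,\dots,a_j,b_j,\ W,\ a_{j+1},b_{j+1},\dots,a_P,b_P,\ v .$$
- There are $\alpha-1$ *helpers*, with order $u,\ a_1,\dots,a_P,\ W,\ b_1,\dots,b_P,\ v$.
- For each track there is a *data gene*. It starts with $u,W$ and continues with rounds $p=0,\dots,Q-1$. Round $p$ lists the $a_j$ whose interval on this track starts at $p$, and then the $b_j$ whose interval ends at $p$. The pairs with an empty interval follow, one pair after another, and $v$ comes last.
- The remaining genes are *fillers*, ordered like the splitters of type 0.

By (2), $n-\alpha(P+2)\ge\alpha m/2+\beta\ge C$. The number of fillers is therefore nonnegative.

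*Claim (1).* For each position $p$, a data gene has a cut that separates exactly the test pairs whose intervals contain $p$. Conversely, if one of its cuts separates at least two test pairs, then the intervals of all the pairs it separates have a common position.

*Proof.* For the first statement, cut in round $p$ between the $a$'s and the $b$'s. For the second, consider the last sample below the cut. If it belongs to no round, at most one test pair is separated. If it belongs to round $p$, every separated pair has an interval that starts no later than $p$ and ends no earlier than $p$.

We now prove that the two instances are equivalent.

($\Rightarrow$) Given a cover, cut the data genes of the chosen tracks at the chosen positions. At least $\alpha G+\beta$ genes remain. Select $\alpha G$ of them, including all splitters and helpers; this is possible by (2).

Distribute the thresholds of the selected genes so that each of the $G$ gaps of the ruler receives $\alpha$ of them. Use the splitters of type $P$ in the first gap, and those of type 0 in the last gap. Make all other genes inactive. At least $\beta$ genes are inactive, so condition 2 holds.

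For condition 1, note first that any two ruler samples are separated $\alpha$ times. Let $T$ be the set of all test samples.

- The splitters of type $P$ separate $\{u,w_0\}\cup T$ from $\{w_1,\dots,w_G,v\}$.
- The splitters of type 0 separate $\{u,w_0,\dots,w_{G-1}\}$ from $\{w_G,v\}\cup T$.

Since $u,v,w_0,w_G$ all have class 0, this settles every required pair that is not contained in $T$. Samples from test pairs $j<j'$ are separated by the splitters of type $j$. Finally, $a_j$ and $b_j$ are separated by the $\alpha-1$ helpers and by a data gene of the cover.

($\Leftarrow$) Suppose that the thresholds satisfy both conditions. Call a gene *loose* if it is active and separates no two ruler samples.

*Claim (2).* At most $k$ genes are loose.

*Proof.* Every active gene separates $u$ from $v$. These have the same class, so at most $n-\beta=\alpha G+k$ genes are active. Each gap of the ruler must be cut by $\alpha$ genes, and no gene cuts two gaps. This accounts for at least $\alpha G$ active genes that are not loose.

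A gene that cuts the ruler separates no test pair, unless it is a helper. There are only $\alpha-1$ helpers. Hence every test pair is separated by a loose gene that is not a helper.

For each loose data gene that separates at least two test pairs, choose its track and a common position given by Claim (1). This chooses at most $k$ tracks.

Consider any element. It owns $k+1$ test pairs, so some loose gene other than a helper separates two of them. A splitter or filler separates at most one test pair, so this gene is a data gene. Its chosen position covers the element. $\square$

## 4 Lower Bounds on the Size of Reduced Instances

We begin with a bound that needs no complexity assumption. A *one-pass algorithm* knows $m,\alpha,\beta$ and the labels in advance. It receives the genes one at a time, each as a vector of ranks, and must then answer the question. Its running time is unrestricted.

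We use the AUGMENTED INDEX problem. Alice holds a string of $L$ bits. Bob holds an index and all the bits that precede it. If Alice sends one message, from which Bob recovers the indexed bit with probability at least $2/3$, then the message must have $\Omega(L)$ bits [7].

**Theorem 2.** *The problem can be decided by a deterministic one-pass algorithm with $O(Nm\log m)$ bits of memory. If $m$ is large and $N\le2^{m/200}$, every randomized one-pass algorithm with error probability at most $1/3$ needs $\Omega(Nm\log m)$ bits, even on tie-free instances with two classes. The implied constants are absolute.*

*Proof.* For the upper bound, store the first $N$ genes. In addition, maintain a set $B$, adding each arriving gene if $B$ remains $\alpha$-free.

If at most $N$ genes arrive, the whole instance has been stored. Otherwise, by Lemma 1, the answer is yes exactly when condition 1 can be met using $B$ alone, since at least $\beta$ other genes can be left inactive. All tests can be done by exhaustive search within the stated space.

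For the lower bound, put $k=2$, $C=\lfloor N/2\rfloor$ and $\lambda=\lceil\log C\rceil\le m/200$. Let $Q$ be the power of two with $m/400<Q\le m/200$. Alice's string has length
$$L=(C-1)\,Q\log Q=\Omega(Nm\log m).$$
She reads it as numbers $x_{l,i}\in\{0,\dots,Q-1\}$, for $1\le l<C$ and $1\le i\le Q$, each with its most significant bit first. She builds tracks $l=1,\dots,C-1$, which have distinct $\lambda$-bit names. The elements, and their intervals on track $l$, are as follows.

- For $1\le i\le Q$, element $D_i$ has interval $\{0,\dots,x_{l,i}\}$.
- For $0\le p<Q$, element $F_p$ has interval $\{p\}$.
- For $1\le e\le\lambda$ and $b\in\{0,1\}$, element $(e,b)$ has the full interval if bit $e$ of the name of $l$ is $b$. Otherwise its interval is empty.
- One further element $Z$ has the empty interval.

Suppose that Bob wants a bit of $x_{l^*,i^*}$. He forms the number $p^*$ from the more significant bits, which he knows, followed by a 1 and then zeros. The wanted bit is 1 exactly when $p^*\le x_{l^*,i^*}$.

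Bob builds the last track. Its intervals are empty for $D_{i^*}$, for $F_{p^*}$, and for the $\lambda$ elements that spell the name of $l^*$. All its other intervals are full.

Any cover uses Bob's track, because of $Z$. The other track must be $l^*$, because of the name elements. Its position must be $p^*$, because of $F_{p^*}$. Only $D_{i^*}$ remains, so a cover exists exactly when $p^*\le x_{l^*,i^*}$.

There are $R=2Q+2\lambda+1\le m/50+1$ elements, so $m\ge36R$ for large $m$, and Lemma 2 applies. Alice runs the algorithm on the genes of her tracks and sends its memory to Bob. He supplies the remaining genes and learns his bit. The memory must therefore have $\Omega(L)$ bits. $\square$

Thus, up to a constant factor, a one-pass algorithm cannot do better than store the complete rank orders of $N$ genes.

We next allow the whole matrix to be inspected at will. A *compression* is a polynomial-time map from instances to equivalent instances of an arbitrary language. Every kernel is a compression.

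We use the following case of the complementary witness lemma of Dell and van Melkebeek [8]. Let $t(s)\ge1$ be polynomially bounded. Suppose that a polynomial-time algorithm maps any $t(s)$ CNF formulas of size at most $s$ to a string of $O(t(s))$ bits, and that this string belongs to a fixed language exactly when one of the formulas is satisfiable. Then $NP\subseteq coNP/poly$.

**Theorem 3.** *Let $\alpha(m)\ge1$ and $\beta(m)\ge0$ be polynomially bounded integer functions, computable in time polynomial in $m$, and let $\varepsilon>0$. Unless $NP\subseteq coNP/poly$, tie-free two-class instances with $\alpha=\alpha(m)$ and $\beta=\beta(m)$ have no compression to $O((Nm)^{1-\varepsilon})$ bits.*

*Proof.* We pack many formulas into one instance of SET COVER. The formulas are arranged in a table, as in Dell and Marx [9]. Consistency is enforced by binary names, following the idea of Dom, Lokshtanov and Saurabh [10].

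Assume $\varepsilon\le1$ and fix an integer $\gamma\ge5/\varepsilon$. We may assume that $s$ is large. Put $m=s^\gamma$, let $2^\rho$ be the largest power of two not exceeding $m/s^3$, and let
$$c=\lfloor N/s^2\rfloor,\qquad\lambda=\lceil\log c\rceil,\qquad t=2^\rho c\ge \frac{Nm}{4s^5}.$$
Both $\rho$ and $\lambda$ are $O(\log s)$.

Index the $t$ formulas as $\Phi_{i,j}$, where $i\in\{0,1\}^\rho$ and $j$ ranges over $c$ distinct strings of $\lambda$ bits. After padding, each formula has variables $y_1,\dots,y_s$ and exactly $s$ clauses.

There is an *assignment set* $A(j,q,b)$ for every $j$, every $q\le s$ and every bit $b$. There is a *selector set* $S(e,b)$ for every $e\le\rho$ and every bit $b$. The budget is $k=s+\rho$. The elements are of three kinds.

1. For each $q$, one element lies in exactly the sets $A(\cdot,q,\cdot)$. For each $e$, one element lies in exactly $S(e,0)$ and $S(e,1)$.
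2. For each ordered pair $q\ne q'$ and each $f\le\lambda$, one element lies in the sets $A(j,q,\cdot)$ with $j_f=1$ and in the sets $A(j,q',\cdot)$ with $j_f=0$.
3. For each $i$ and each $h\le s$, the element $(i,h)$ lies in $S(e,b)$ if $i_e\ne b$. It lies in $A(j,q,b)$ if setting $y_q=b$ satisfies clause $h$ of $\Phi_{i,j}$.

To cover the first kind with $k$ sets, we must choose exactly one assignment set for each $q$ and one selector for each $e$. The second kind is then covered exactly when all chosen assignment sets have the same index $j^*$.

The selectors spell a string $i^*$, and cover precisely those $(i,h)$ with $i\ne i^*$. The elements $(i^*,h)$ are all covered exactly when the chosen assignment satisfies $\Phi_{i^*,j^*}$. A cover therefore exists if and only if some formula is satisfiable.

For large $s$ we have
$$k+1\le2s,\qquad R\le s^3+m/s^2,\qquad C=2cs+2\rho\le N/2 .$$
Hence $12(k+1)R\le m$, and Lemma 2 gives an equivalent instance with $m$ samples and the prescribed $\alpha$ and $\beta$.

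Since $(Nm)^\varepsilon\ge s^5$, the supposed compression turns this instance into $O(Nm/s^5)=O(t)$ bits. The lemma of [8] now gives $NP\subseteq coNP/poly$. $\square$

The same construction shows that the guarantee of Proposition 1 gives way to hardness shortly below $N$.

**Corollary 1.** *Let $\alpha(m)$ and $\beta(m)$ be as in Theorem 3, and let $\delta>0$. The problem is $NP$-hard on tie-free two-class instances with these values of $\alpha,\beta$ and with $N-\alpha m^\delta\le n<N$.*

*Proof.* Given an instance of SET COVER with $1\le k\le C$, choose a polynomially large $m$ such that $m\ge12(k+1)R$, $m>2C$ and $m^\delta\ge2(k+1)R+3$. Then apply Lemma 2. $\square$

## 5 Parameterized Complexity of Threshold Selection

So far we have reduced the genes in terms of the samples. We now show that the reverse is unlikely: unless $FPT=W[1]$, no polynomial-time rule produces an instance whose size is bounded in terms of $n,\alpha,\beta$.

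The proof represents a choice of vertex by two coordinates. This is a standard device, used for instance for decision tree pruning [11] and for orthant depth [12].

**Theorem 4.** *For all fixed $\alpha\ge1$ and $\beta\ge0$, $(\alpha,\beta)$-THRESHOLD SELECTION is $W[1]$-hard for parameter $n$. This holds for tie-free instances with two classes, one of which has only two samples.*

*Proof.* We reduce from $k$-CLIQUE, with $k\ge2$, on a graph with vertices $1,\dots,q$. Let $H=10(q+1)$. The main genes are $x_1,\dots,x_k$, $y_1,\dots,y_k$ and $z$. Class 1 consists of two samples:

- $A$, with all $x_i=0$, all $y_i=H$, and $z=0$;
- $A'$, with all $x_i=H$, all $y_i=0$, and $z=H$.

Each sample of class 0 is a modified copy of one of these, called its *parent*.

(i) For all $i<j$ and all nonadjacent vertices $a,b$, including $a=b$, take a copy of $A$. Set $x_i=10a-7$, $y_i=10a+7$, $x_j=10b-7$ and $y_j=10b+7$.

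(ii) For all $i$ and all $0\le p\le q$, take a copy of $A'$. Set $x_i=10p+7$ if $p<q$, and set $y_i=10p+3$ if $p>0$.

Add $\beta$ genes that are zero everywhere. Add also $\alpha-1$ *class genes*, which equal 0 on class 1 and $H$ on class 0. Thus $n=2k+\alpha+\beta$.

To remove ties, replace each sample of class 0 by all the versions obtained by adding $+2$ or $-2$, independently, to each entry that equals the entry of its parent. Then perturb all entries by less than $1/2$ so that they become distinct. The size grows by a factor of at most $2^n$, which is allowed in a parameterized reduction.

($\Rightarrow$) Given a clique $a_1,\dots,a_k$, use the threshold $10a_i$ for both $x_i$ and $y_i$. Use the threshold 5 for $z$ and for the class genes. Leave the other $\beta$ genes inactive, which gives condition 2.

The class genes separate each required pair $\alpha-1$ times. Gene $z$ separates every sample of class 0 from the sample of class 1 that is not its parent. It remains to separate each sample once from its parent.

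For type (i), we have $(a,b)\ne(a_i,a_j)$, say $a\ne a_i$. Gene $x_i$ works if $a>a_i$, and $y_i$ works if $a<a_i$. For type (ii), gene $x_i$ works if $p<a_i$, and $y_i$ works if $p\ge a_i$.

($\Leftarrow$) Let $\theta$ be a solution. No threshold separates a value from both a smaller and a larger one. Hence each sample in (i) and (ii) has a version that is not separated from its parent in any entry shifted by $\pm2$. The class genes contribute at most $\alpha-1$ separations. This version must therefore be separated from its parent in an entry listed in (i) or (ii).

For type (ii), this means that
$$\big(p<q\text{ and }\theta(x_i)>10p+6\big)\quad\text{or}\quad\big(p>0\text{ and }\theta(y_i)<10p+4\big).$$
Let $a_i$ be the largest vertex $a$ with $\theta(x_i)>10a-4$. The case $p=0$ shows that it exists, and the case $p=a_i$ gives $\theta(y_i)<10a_i+4$.

Suppose that $a_i$ and $a_j$ are nonadjacent or equal, for some $i<j$. The corresponding sample of type (i) requires $\theta(x_i)<10a_i-6$, or $\theta(y_i)>10a_i+6$, or one of the same two inequalities for $j$. All four are false. Hence $a_1,\dots,a_k$ form a clique. $\square$

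**Corollary 2.** *Parameterize the problem by a set $\Pi\subseteq\{m,n,\alpha,\beta\}$. It is $FPT$ if $m\in\Pi$, and $W[1]$-hard otherwise. It has a polynomial kernel if $\Pi$ contains $\{m,n\}$ or $\{m,\alpha,\beta\}$. For the other sets containing $m$, it has no polynomial kernel unless $NP\subseteq coNP/poly$.*

*Proof.* There are at most $m^m$ vectors of ranks. For each of them and each of its cuts, introduce an integer variable counting the genes with that vector which use that cut. All conditions are linear in these variables. Integer programming is $FPT$ in the number of variables [13], so the problem is $FPT$ in $m$. Hardness for the other sets is Theorem 4.

For $\{m,n\}$, replace entries by ranks and cap $\alpha$ and $\beta$ at $n+1$. For $\{m,\alpha,\beta\}$, use Theorem 1.

The remaining sets are contained in $\{m,\alpha\}$ or in $\{m,\beta\}$. A polynomial kernel would have size $O(m^D)$, for some integer $D$, on all instances with $\alpha=1$ or on all instances with $\beta=0$. This contradicts Theorem 3 with $\varepsilon=1/2$ and $(\alpha,\beta)=(1,m^{2D})$ or $(m^{2D},0)$, respectively. $\square$

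## 6 Conclusions

We have shown that the existence of robust thresholds is decided by $N=\alpha(m-1)+\beta$ genes, taken from a single ranking that ignores the labels. This leaves little room for better reduction rules. The number of genes is exact for odd $m$. The resulting size is optimal up to a constant factor for one-pass algorithms when $N\le2^{m/200}$. For polynomially bounded $\alpha$ and $\beta$, its exponent is optimal for all polynomial-time preprocessing unless $NP\subseteq coNP/poly$.

The ranking preserves feasibility, but it need not preserve the size of the smallest robust gene subset. This limitation is inherent. With a budget on the number of selected genes, the case $(\alpha,\beta)=(1,0)$ contains SET COVER on $m-1$ elements, which has no polynomial kernel in $m$ unless $NP\subseteq coNP/poly$ [10].

Two questions remain open. The first is the leading constant in Theorem 2. The second is the complexity of tie-free instances parameterized by the deficit $N-n$, in the range between Proposition 1 and Corollary 1.

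## References

1. Cotta, C., Sloper, C., Moscato, P.: Evolutionary search of thresholds for robust feature set selection: Application to the analysis of microarray data. In: Applications of Evolutionary Computing. Lecture Notes in Computer Science 3005, Springer-Verlag (2004) 21–30
2. Kratsch, S., Masařík, T., Muzi, I., Pilipczuk, M., Sorge, M.: Optimal discretization is fixed-parameter tractable. In: Proceedings of SODA (2021) 1702–1719
3. Kozma, L., Tan, J.: Exact algorithms for optimal discretization. arXiv:2608.25197 (2026)
4. Bondy, J.A.: Induced subsets. Journal of Combinatorial Theory, Series B **12** (1972) 201–202
5. Aharoni, R., Linial, N.: Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. Journal of Combinatorial Theory, Series A **43** (1986) 196–204
6. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer-Verlag (2003)
7. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. Journal of Computer and System Sciences **57** (1998) 37–49
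8. Dell, H., van Melkebeek, D.: Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. Journal of the ACM **61**(4) (2014) Article 23
9. Dell, H., Marx, D.: Kernelization of packing problems. In: Proceedings of SODA (2012). Full version: arXiv:1812.03155
10. Dom, M., Lokshtanov, D., Saurabh, S.: Kernelization lower bounds through colors and IDs. ACM Transactions on Algorithms **11**(2) (2014) Article 13
11. Harviainen, J., Sommer, F., Sorge, M., Szeider, S.: Optimal decision tree pruning revisited: Algorithms and complexity. arXiv:2503.03576 (2025)
12. Döring, M., Tennigkeit, G.: Parameterized hardness of mixed 2-sided orthant depth. arXiv:2609.39718 (2026)
13. Lenstra, H.W.: Integer programming with a fixed number of variables. Mathematics of Operations Research **8** (1983) 538–548
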